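# Which Constrained Problems Are Eigenvalue Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gander, Golub and von Matt minimized a quadratic over the intersection of a sphere and an affine subspace by solving one eigenvalue problem. We prove a converse. Let the feasible set be compact, semialgebraic, infinite and not contained in a line. Suppose that the global minimizers of generic quadratics are recognized by a finite system of polynomial conditions on the Hessian, which may depend arbitrarily on the point and the gradient. Then the convex hull of the set is an ellipsoid whose whole boundary is feasible. If the set is given by polynomial equations, it equals this boundary. If it is convex, is given by quadratic constraints, or satisfies the Mangasarian–Fromovitz condition, it is an ellipsoid with disjoint ellipsoidal holes, possibly none. Within these classes, the same sets are exactly those whose generic minimizer can be read from the leftmost eigenvector of a matrix rational in the data, the eigenvalue being rational in the data and the minimizer. Without the requirement on the eigenvalue, every semialgebraic problem has such a formulation for generic data, of some finite order.

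## 1 INTRODUCTION

We study the following problem. The given quantities are

- $X$: a nonempty compact semialgebraic subset of $\mathbb R^n$,
- $A$: a symmetric $n$-by-$n$ matrix,
- $b$: a vector of dimension $n$.

We seek an $x$ with
$$q(x):=x^TAx-2b^Tx=\min,\qquad x\in X. \tag{1}$$
The set $X$ is fixed, and $(A,b)$ are the *data*. A statement holds for *generic* data if it holds outside the zero set of a nonzero polynomial. For generic data the minimizer is unique, because the optimal value is concave and semialgebraic and its gradient with respect to $b$ is $-2x$.

Gander, Golub and von Matt [7], continuing [6], treated the constraints $N^Tx=t$, $x^Tx=1$. Elimination and scaling reduce these to the unit sphere, where two facts hold.

First, a unit vector $x$ is a global minimizer if and only if
$$Ax-b=\lambda x,\qquad A-\lambda I\succeq0 \tag{2}$$
for some $\lambda$. For the ball one adds $\lambda\le0$ and complementarity [8, 11].

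Second, $\lambda$ is an eigenvalue of
$$\begin{bmatrix}A&-I\\-bb^T&A\end{bmatrix}, \tag{3}$$
and for generic data the eigenvector yields $x$. This eigenvalue is leftmost in the whole complex spectrum [1], so the others need not be computed.

We ask which feasible sets share these two properties, allowing any test in place of (2) and any matrix in place of (3).

**DEFINITION.** An *optimality criterion* for $X$ assigns to each pair $(w,\xi)\in X\times\mathbb R^n$ a finite system of polynomial equations and inequalities, strict or not, in the entries of $A$. For generic data, a point $w\in X$ must be a global minimizer exactly when $A$ satisfies the system assigned to $(w,\nabla q(w))$.

The dependence on $(w,\xi)$ is unrestricted. A criterion may therefore use active sets, multipliers determined by the gradient, and any global information about $X$. It may test the definiteness of matrices of any size that depend rationally on $A$.

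**DEFINITION.** An *eigenvalue formulation* consists of a square matrix $M$ and a matrix $L$ with $n+1$ rows, whose entries are real rational functions of the data. For generic data, $M$ must have an algebraically simple eigenvalue $\mu$ whose real part is smaller than that of every other eigenvalue. For its eigenvector $v$, the vector $Lv$ must be a nonzero multiple of $(1,x)$, where $x$ is the minimizer. The formulation is *faithful* if there is a rational function $F$ such that $F(A,b,x)$ is defined and equals $\mu$ for generic data.

Formulation (3) is faithful, since $\lambda=x^T(Ax-b)$. Faithfulness is a weak way of excluding spurious eigenvalues. It follows by Lagrange interpolation whenever the eigenvalues are generically simple and correspond under $L$ to distinct complex stationary points.

Asking for the eigenvalue of largest modulus gives an equivalent notion. One passes to $(M+(1+\|M\|_F^2)I)^{-1}$ in one direction and to $-M^2$ in the other.

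Interiors and boundaries are taken in the affine hull of $X$. An *ellipsoid* is a solid ellipsoid of full dimension in this hull. A *hole* is a bounded component of the complement of $X$ in the hull. It has *no corners* if each of its boundary points lies on the boundary of an open ball contained in the hole.

**THEOREM 1.1.** *Let $X$ be compact, semialgebraic, infinite and not contained in a line. If $X$ has an optimality criterion, then there is an ellipsoid $E$ with*
$$\partial E\subseteq X\subseteq E .$$
*If $X$ has empty interior, then $X=\partial E$. Every hole with no corners is the interior of an ellipsoid.*

A *perforated ellipsoid* is obtained from an ellipsoid $E$ by removing the pairwise disjoint interiors of $k\ge0$ ellipsoids contained in $E$. Both $E$ and $\partial E$ are examples.

**THEOREM 1.2.** *Let $X$ be compact, semialgebraic, infinite and not contained in a line. Assume one of the following:*

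*(a) $X$ is defined by polynomial equations;*

*(b) $X$ is defined by equations and weak inequalities of degree at most two;*

*(c) $X$ is convex;*

*(d) $X$ is defined by polynomial constraints that satisfy the Mangasarian–Fromovitz condition at every feasible point.*

*Then these statements are equivalent:*

1. *$X$ has a faithful eigenvalue formulation.*
2. *$X$ has an optimality criterion.*
3. *$X$ is a perforated ellipsoid.*

*In case (a) they hold if and only if, in suitable affine coordinates, $X=\{x: N^Tx=t,\ x^Tx=1\}$.*

Thus, among compact infinite sets defined by polynomial equations of any number and degree, the feasible set of [7] is the only one with either property. If faithfulness is dropped, the answer changes completely.

**THEOREM 1.3.** *Problem (1) has an eigenvalue formulation for every nonempty compact semialgebraic $X$. More generally, every semialgebraic map $a\mapsto x$, defined for generic $a\in\mathbb R^d$, has an eigenvalue formulation with data $a$.*

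No bound on the order of the matrix is claimed in Theorem 1.3.

A word on the assumptions. A finite set $\{x_i\}$ has the faithful formulation $M=\operatorname{diag}(q(x_i))$, so finite sets must be excluded. Subsets of a line are left aside. Section 6 shows that some assumption such as (a)–(d) is needed in Theorem 1.2.

Earlier work treats particular constraints and particular tests. The use of a single eigenpair was extended to one general quadratic constraint in [2]. For two quadratic constraints the Hessian of the Lagrangian can be indefinite at the minimizer [15]. Conditions based on copositivity were then developed in [5], and the eigenvalue method of [12] computes all the multipliers. The failure of (2) in such examples does not exclude other tests or other matrices, as Theorems 1.1 and 1.2 do. On the positive side, non-intersecting holes are known to preserve the exactness of semidefinite relaxations [14], and Proposition 4.1 below is a form of that fact.

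The obstruction in Lemma 2.3 is standard in the theory of basic semialgebraic sets [3]. The quadric in Section 3.3 is the classical Moutard quadric, and enlarging a conic until it touches a curve again is a familiar device in the study of sextactic points (cf. [13]). Lemma 5.1 is an analogue for ordered fields of the fact that real number fields are generated by Perron numbers (cf. [10]). We use cell decomposition, generic analyticity of semialgebraic functions and quantifier elimination as in [4].

## 2 PROBLEM SIMPLIFICATION

This section turns both properties into a condition on certain convex sets of matrices.

### 2.1 Passage to the Affine Hull

Both definitions are invariant under affine changes of coordinates. Write $x=(x',x'')$, where the hull of $X$ is $x''=0$. The data of the restricted problem are among the original data. Hence a criterion or a faithful formulation in the hull gives one in $\mathbb R^n$.

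Conversely, let a criterion in $\mathbb R^n$ be valid where the polynomial $\Delta(A,b)$ is nonzero. Fix the coefficients of all monomials containing $x''$ so that $\Delta$ does not vanish identically in the remaining ones. The $x''$-part of $\nabla q(w)$ then depends only on $w$, and we obtain a criterion in the hull.

In Sections 2–4 we therefore assume that the hull is $\mathbb R^n$, with $n\ge2$.

### 2.2 From Eigenvalues to Inequalities

**LEMMA 2.1.** *A faithful eigenvalue formulation yields an optimality criterion.*

**PROOF.** For generic data, $w\in X$ is the minimizer if and only if the following three conditions hold.

1. The number $\mu:=F(A,b,w)$ is defined.
2. The polynomial $\psi(T):=\det(TI+M-\mu I)$ vanishes at $0$, and all roots of $\psi(T)/T$ have negative real part.
3. All columns of $L\operatorname{adj}(\mu I-M)$ are multiples of $(1,w)$.

Indeed, the second condition identifies $\mu$ as the simple leftmost eigenvalue, and then the columns of the adjugate span its eigenspace. By the Routh–Hurwitz theorem, the condition on the roots is a finite system of strict polynomial inequalities in the coefficients. Clear denominators by even powers and substitute $b=Aw-\xi/2$. □

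Define
$$p_{w,\xi,H}(x):=\xi^T(x-w)+(x-w)^TH(x-w),$$
$$K(w,\xi):=\{H=H^T:\ p_{w,\xi,H}\ge0\text{ on }X\}. \tag{4}$$
This set is closed and convex, and it is preserved by adding positive semidefinite matrices. A point $w\in X$ solves (1) exactly when $A\in K(w,\nabla q(w))$.

Let $g_1,\dots,g_r$ be analytic functions on a connected open set, none identically zero. We say that they *describe* a set $K$ there if $K$ differs from $\{g_1>0,\dots,g_r>0\}$ by a null set. By continuity, at a point where no $g_j$ vanishes,
$$\text{all }g_j>0\text{ if the point is interior to }K,\qquad\text{some }g_j<0\text{ if it is exterior to }K. \tag{5}$$

Suppose that a criterion is valid where $\Delta\ne0$. Call $(w,\xi)\in X\times\mathbb R^n$ *good* if $\xi=\nabla q(w)$ for some data with $\Delta(A,b)\neq0$.

**LEMMA 2.2.** *If $(w,\xi)$ is good, then $K(w,\xi)$ is described by polynomials.*

**PROOF.** The polynomial $H\mapsto\Delta(H,Hw-\xi/2)$ is not zero. So the system assigned to $(w,\xi)$ defines $K(w,\xi)$ up to a null set. If it contains a nontrivial equation or the condition $0>0$, the set is null and is described by $-1$. Otherwise delete the trivial conditions and make the inequalities strict. □

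### 2.3 Two Obstructions

**LEMMA 2.3.** *Let $K$ be described by analytic functions, and let $W$ be a connected analytic hypersurface in their domain. Suppose that near some point of $W$, the set $K$ contains one side of $W$ and misses the other. Then $W$ does not meet the interior of $K$.*

**PROOF.** Let $f$ be a local defining function of $W$. Write $g_j=f^{m_j}\tilde g_j$, where $\tilde g_j$ does not vanish identically on $W$. The exponent $m_j$ is locally constant along $W$, hence constant. If $W$ meets the interior of $K$, then every $m_j$ is even by (5). In that case no $g_j$ changes sign across $W$ at a point where all $\tilde g_j$ are nonzero. Such points are dense in $W$, which contradicts the hypothesis. □

We will twice take for $W$ the positive semidefinite matrices of corank one, which form a connected analytic hypersurface. The other obstruction is the set
$$Q:=\{(c_0,c_1,c_2):\ \tau^4+c_2\tau^2+c_1\tau+c_0\ge0\text{ for all real }\tau\}.$$

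**LEMMA 2.4.** *For $m\ge0$, the set $Q\times\mathbb R^m$ is not described by analytic functions in any neighbourhood of the origin.*

**PROOF.** Suppose that $g_1,\dots,g_r$ describe it in a box centred at the origin. Fix the last $m$ coordinates so that no $g_j$ vanishes identically. Divide each $g_j$ by the highest possible power of $c_1$, and put $c_1=0$. By (5), applied with small $c_1>0$, the resulting functions describe the plane set
$$\{4c_0\ge c_2^2\}\cup\{c_0\ge0,\ c_2\ge0\}.$$
The parabola $4c_0=c_2^2$ bounds this set for $c_2<0$ and runs through its interior for $c_2>0$. This contradicts Lemma 2.3. □

## 3 SHAPE OF THE FEASIBLE SET

Throughout this section $X$ is infinite and has an optimality criterion. We first find a curved piece of its boundary. Then we show that such a piece extends to the whole boundary of an ellipsoid.

### 3.1 Curved Sheets

A *sheet* is a connected analytic hypersurface $S\subseteq X$ with a unit normal field $\nu$, such that near each point of $S$ the set $X$ is either $S$ alone or $S$ together with the side to which $\nu$ points. By cell decomposition, every semialgebraic hypersurface in $\partial X$ contains a sheet. We need two kinds.

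- An *outer sheet* has positive definite second fundamental form with respect to $\nu$, and each of its tangent hyperplanes meets $X$ only at the point of contact.
- An *inner sheet* has negative definite second fundamental form with respect to $\nu$.

Let $Y$ be any nonempty compact semialgebraic set. For $\xi$ in a dense open semialgebraic set, $\xi^Tx$ has a unique minimizer $w(\xi)$ on $Y$, the map $w$ is analytic, and its derivative has locally constant rank $d(\xi)\le n-1$.

Near such a $\xi$, the level set of $w$ is a manifold of dimension $n-d(\xi)$. It coincides locally with the convex cone of all vectors for which $w(\xi)$ is a minimizer. So this cone has dimension $n-d(\xi)$ and contains $\xi$ in its relative interior. Extend $\xi$ to a basis $\xi,\xi_2,\dots,\xi_{n-d(\xi)}$ of its span. Then, with $w=w(\xi)$ and some constant $C$,
$$|\xi_j^T(x-w)|\le C\,\xi^T(x-w)\qquad(x\in Y). \tag{6}$$

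If $d(\xi)=n-1$, then $w$ maps a neighbourhood of $\xi$ onto a hypersurface. Its Gauss map is a local diffeomorphism, and it lies on one side of each tangent hyperplane. Its second fundamental form is therefore positive definite with respect to $\xi$.

**LEMMA 3.1.** *$X$ has an outer sheet.*

**PROOF.** Take $Y=X$, and let $d$ be the largest value of $d(\xi)$. It suffices to show that $d=n-1$.

The pair $(w(\xi),\xi)$ is good for a dense set of $\xi$. Indeed, near a given $\xi$ the map $\xi\mapsto Aw(\xi)-\xi/2$ is a local diffeomorphism for all small $A$, and we can choose such an $A$ with $\Delta(A,\cdot)\not\equiv0$.

Fix such a pair $(w,\xi)$ and an index $j\ge2$, if there is one. By (6), the set
$$T:=\left\{\frac{\xi_j^T(x-w)}{\xi^T(x-w)}:\ x\in X,\ x\ne w\right\}$$
is bounded. We claim that it is finite. Let $\Gamma$ be the cone of triples $(\alpha,\beta,\gamma)$ with $\alpha t^2+2\beta t+\gamma\ge0$ on $T$, and put
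$$G:=\alpha\xi_j\xi_j^T+\beta(\xi_j\xi^T+\xi\xi_j^T)+\gamma\xi\xi^T .$$
Let the polynomials $g_i$ describe $K(w,\xi)$, and choose an interior point $H$ of this set at which none of them vanishes. For large $s$, the matrix $H+sG$ is interior to $K(w,\xi)$ if the triple lies in $\Gamma$, and exterior otherwise. By (5), the leading coefficients in $s$ of the polynomials $g_i(H+sG)$ describe $\Gamma$.

If $T$ is infinite, it has an interior point $t_0$. Near the triple of $(t-t_0)^2$, the cone $\Gamma$ coincides with the positive semidefinite cone. But the triple of $(t-t_1)^2$ is interior to $\Gamma$ when $t_1\notin\overline T$. This contradicts Lemma 2.3 and proves the claim.

Using all $j$, we find that $X$ lies in finitely many affine subspaces through $w(\xi)$, each of dimension $d(\xi)+1\le d+1$.

Next, $X$ contains a connected analytic manifold $Z$ whose affine hull has dimension at least $d+1$. For $d=0$, take any arc in $X$. For $d\ge1$, take the image under $w$ of a small open set on which the rank is $d$. This image consists of extreme points, so it is not open in a $d$-dimensional affine subspace.

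By analyticity, $Z$ lies in one of the finitely many subspaces through $w(\xi)$, and that subspace must be the hull of $Z$. Hence the hull of $Z$ has dimension $d+1$ and contains $w(\xi)$ for a dense set of $\xi$. It therefore contains the convex hull of $X$, and $d+1=n$. □

### 3.2 Flat Zeros

Fix a sheet $S$. From now on quadratics may have a constant term. A pair $(p,z)$, consisting of a quadratic and a point of $S$, is a *flat zero* if

1. $p(z)=0$, and $\nabla p(z)$ is a positive multiple of $\nu(z)$;
2. $p(x)\ge\epsilon\|x-z\|^4$ on $S$ near $z$, for some $\epsilon>0$;
3. the Hessian of $p|_S$ at $z$ has a one-dimensional kernel $\mathbb Rv$, and the normal curvature of $S$ in the direction $v$ is not zero.

Let $\mathcal A$ be the set of flat zeros. We first determine its local structure.

Choose analytic coordinates $(\tau,u)\in\mathbb R\times\mathbb R^{n-2}$ on $S$, centred at $z$, with $\partial_\tau=v$. For quadratics $\tilde p$ near $p$, minimization over small $u$ gives a function $G(\tilde p,\tau)$, which is analytic by the implicit function theorem. For $\tilde p=p$ the minimizers form a curve $\gamma(\tau)$ with $\gamma'(0)=v$, and $G(p,\tau)$ has a zero of order exactly four. The Weierstrass preparation theorem gives
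$$G(\tilde p,\tau)=U(\tilde p,\tau)\,(\sigma^4+c_2\sigma^2+c_1\sigma+c_0),\qquad\sigma=\tau-\tau_0(\tilde p). \tag{7}$$
Here $U>0$, and $\tau_0$ and $c=(c_0,c_1,c_2)$ are analytic in $\tilde p$ and vanish at $p$.

Near $z$, the function $\tilde p$ increases in the direction $\nu(z)$. So there is an open neighbourhood $B$ of $z$ such that, for all $\tilde p$ near $p$,
$$\tilde p\ge0\text{ on }X\cap B\iff c(\tilde p)\in Q. \tag{8}$$
If $c(\tilde p)=0$, then $\tilde p$ has exactly one zero in $X\cap B$, and this zero is flat. Conversely, a flat zero near $(p,z)$ has $c=0$.

The derivative of $G$ at $p$ in the direction of a quadratic $r$ is $r(\gamma(\tau))$. Differentiating (7) gives
$$\frac{r(\gamma(\tau))}{U(p,\tau)}=dc_0(r)+dc_1(r)\,\tau+dc_2(r)\,\tau^2+O(\tau^3). \tag{9}$$
Thus $c$ is a submersion. Hence $\mathcal A$ is a manifold, locally identified with $\{c=0\}$, and its tangent space is
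$$V=\{r:\ r(\gamma(\tau))=O(\tau^3)\}.$$

Let $\Lambda:=z+\mathbb Rv$. We record three facts about points off this line.

**(i)** *Every zero of $p$ other than $z$ lies off $\Lambda$.* We have $(p\circ\gamma)''(0)=0$, whereas $\nabla p(z)^T\gamma''(0)\ne0$ by the curvature assumption. So $p(z+\tau v)$ is a nonzero multiple of $\tau^2$.

**(ii)** *For $w\notin\Lambda$, the space $V_w:=\{r\in V:r(w)=0\}$ is a hyperplane in $V$. Its only common zero off $\Lambda$ is $w$, and its gradients at $w$ span $\mathbb R^n$.* To see this, take affine coordinates $(s,y,u)$ in which $\gamma(\tau)=(\tau,\tau^2,0)+O(\tau^3)$. Then $V$ contains
$$y-s^2,\quad sy,\quad y^2,\quad u_i,\quad u_is,\quad u_iy,\quad u_iu_j .$$
Off $\Lambda$, either $y^2$ or some $u_i$ is nonzero. In either case, the point is recovered analytically from the quotients of the listed functions by that one. This gives the three assertions.

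**(iii)** *For $w\notin\Lambda$, the restriction of $dc$ to the forms $(x-w)^TH(x-w)$ is onto.* Choose affine functions $\ell_0,\ell_1$ that vanish at $w$ and vanish along $\gamma$ to orders exactly $0$ and $1$ at $\tau=0$. Apply (9) to $\ell_0^2$, $\ell_0\ell_1$ and $\ell_1^2$.

Now put
$$\mathcal A_+:=\{(p,z)\in\mathcal A:\ p>0\text{ on }X\setminus\{z\}\}.$$
The next lemma is the main step of the proof. It says that a flat global minimum cannot acquire a competitor while it is deformed.

**LEMMA 3.2.** *$\mathcal A_+$ is open and closed in $\mathcal A$.*

**PROOF.** Locally, $\mathcal A_+$ is defined by positivity on the compact set $X':=X\setminus B$. So it is open. Suppose that it is not closed, and work in a chart of $\mathcal A$ around one of its boundary points.

*Step 1: a second zero with quadratic growth.* Take a point of $\mathcal A_+$ close to the boundary point, and the largest open coordinate ball about it that lies in $\mathcal A_+$. All quadratics on the bounding sphere $\mathcal S$ are nonnegative on $X'$. One of them, which we now call $p$, has a zero $w\in X'$. We apply (i)–(iii) to this $p$ and its flat zero. In particular $w\notin\Lambda$.

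A tangent vector $r$ of $\mathcal S$ at $p$ belongs to a curve $p+sr+O(s^2)$ in $\mathcal S$. Hence there are $C,s_0>0$ with
$$p(x)+s\,r(x)+Cs^2\ge0\qquad(x\in X',\ |s|\le s_0).$$
After enlarging $C$, we may put $s=-r(x)/(2C)$. As in Glaeser's inequality [9], this gives
$$r(x)^2\le4C\,p(x)\qquad(x\in X'). \tag{10}$$
So the tangent space of $\mathcal S$ is contained in $V_w$. Both are hyperplanes in $V$, so they are equal.

Sum (10) over a basis of $V_w$. By (i) and (ii), $w$ is the only zero of $p$ on $X'$, and for some $\epsilon>0$,
$$p(x)\ge2\epsilon\|x-w\|^2\qquad(x\in X'). \tag{11}$$

*Step 2: passage to a good pair.* Write $p=p_{w,\xi,H_1}$. By (11), $w$ is the unique minimizer of $p-\epsilon\|x-w\|^2$ on $X'$. Approximate this quadratic by a quadratic $\hat q$ whose data satisfy $\Delta\ne0$. Let $\hat w$ minimize $\hat q$ on $X'$, and put $\hat\xi:=\nabla\hat q(\hat w)$. Then $(\hat w,\hat\xi)$ is good, and it can be taken arbitrarily close to $(w,\xi)$.

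We may assume that the matrix of $\hat q$ is at most $H_1-\frac\epsilon2I$. For $\|H-H_1\|_2<\epsilon/2$ it follows that
$$p_{\hat w,\hat\xi,H}\ge\hat q-\hat q(\hat w)\ge0\quad\text{on }X'.$$
Together with (8), this shows that in a fixed neighbourhood of $H_1$,
$$H\in K(\hat w,\hat\xi)\iff c(p_{\hat w,\hat\xi,H})\in Q .$$

By (iii), the map $H\mapsto c(p_{w,\xi,H})$ is a submersion at its zero $H_1$. If $(\hat w,\hat\xi)$ is close enough to $(w,\xi)$, the map $H\mapsto c(p_{\hat w,\hat\xi,H})$ has a nearby zero at which it is also a submersion. In analytic coordinates around this zero, $K(\hat w,\hat\xi)$ is $Q\times\mathbb R^m$. This contradicts Lemmas 2.2 and 2.4. □

### 3.3 The Osculating Quadric

**LEMMA 3.3.** *Let $S$ be an outer or an inner sheet. Then there is an ellipsoid $E$ with $S\subseteq\partial E\subseteq X$. For an outer sheet, $X\subseteq E$. For an inner sheet, $X$ misses the interior of $E$.*

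**PROOF.** *Step 1: a quadric of high contact.* Choose $z\in S$ and a tangent direction. Take orthonormal coordinates $(s,u,y)$ centred at $z$, with $s$ along that direction and $y$ along $\nu$. Give $s$ weight one and each $u_i$ weight two. Then $S$ is a graph
$$y=\kappa s^2+(\text{terms of weight at least }3),$$
with $\kappa>0$ for an outer sheet and $\kappa<0$ for an inner sheet.

On $S$, the leading terms of $su_i$ and $sy$ span the polynomials of weight three. Those of $u_iu_j$, $u_iy$ and $y^2$ span the polynomials of weight four. Subtracting a suitable combination of these products from $y-\kappa s^2$, we obtain a quadratic $h$ such that $h|_S$ contains only terms of weight at least five. It satisfies $\nabla h(z)=\nu(z)$, and $h=-\kappa s^2$ on the $s$-axis.

*Step 2: $h\ge0$ on $X$.* Put $P:=y^2+\|u\|^2$. For every $\lambda>0$,
$$(P+\lambda h)|_S=\kappa^2s^4+\|u\|^2+(\text{terms of weight at least }5).$$
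Hence $(P+\lambda h,z)$ is a flat zero.

Choose a neighbourhood $B$ of $z$ such that $P+h>0$ on $(X\cap B)\setminus\{z\}$. The same is then true of $P+\lambda h=(1-\lambda)P+\lambda(P+h)$ for $0<\lambda\le1$.

On the compact set $X\setminus B$, the function $P$ can vanish only on the $s$-axis. For an outer sheet there are no such points, and for an inner sheet $h$ is positive at them. So $(P+\lambda h,z)\in\mathcal A_+$ for small $\lambda$. By Lemma 3.2 this holds for all $\lambda>0$. Letting $\lambda\to\infty$ gives $h\ge0$ on $X$.

*Step 3: $h=0$ on $S$.* Let $\mathcal C$ be a small arc through $z$ of the section of $S$ by a plane $u=\theta y$, where $\theta\in\mathbb R^{n-2}$. Along $\mathcal C$ we have $u=O(s^2)$, so $h=O(s^5)$. Since $h\ge0$, in fact $h=O(s^6)$.

The same construction applies at every point of $\mathcal C$, with its own tangent direction. So at each point of $\mathcal C$, some nonzero quadratic on the plane vanishes along $\mathcal C$ to order at least six. The Wronskian of $1,s,y,s^2,sy,y^2$ along $\mathcal C$ is therefore identically zero. These functions are analytic, so they are linearly dependent, and $\mathcal C$ lies on a conic.

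The conic is irreducible because $\mathcal C$ is curved. Its intersection multiplicity with $h$ at $z$ exceeds four, so $h$ vanishes on it by Bézout's theorem. As $\theta$ varies, the arcs cover a nonempty open subset of $S$. By analyticity, $h=0$ on $S$.

*Step 4: the whole quadric lies in $X$.* Take a quadratic with $\Delta\neq0$ close to $h+\|x-z\|^2$. Its minimizer $w$ on $X$ is close to $z$ and lies on $S$. Its gradient $\xi$ at $w$ is a positive multiple of $\nabla h(w)$. The pair $(w,\xi)$ is good. After scaling $h$, we can write $h=p_{w,\xi,H_0}$. By Step 2, the set
$$K_0:=K(w,\xi)-H_0$$
contains all positive semidefinite matrices.

Consider directions $d$ with $\xi^Td\ne0$ and $d^TH_0d\ne0$. The line $w+\mathbb Rd$ meets $\{h=0\}$ a second time, at
$$x(d):=w-\frac{\xi^Td}{d^TH_0d}\,d .$$
Let $G_d$ be the orthogonal projector with kernel $\mathbb Rd$.

Since $S$ is curved, there is a $d_0$ such that $x(d)\in S$ for all $d$ near $d_0$. If $G$ is close to $G_{d_0}$ and is not semidefinite, then $d^TGd<0$ for one of these $d$. Evaluation at $x(d)$ shows that $G\notin K_0$. So $K_0$ agrees with the semidefinite cone near $G_{d_0}$. By Lemmas 2.2 and 2.3, no $G_d$ is interior to $K_0$.

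For each $d$ there are consequently points $x_k\in X\setminus\{w\}$ with
$$\frac{h(x_k)+(x_k-w)^TG_d(x_k-w)}{\|x_k-w\|^2}\longrightarrow0 .$$
Both terms of the numerator are nonnegative. So, along a subsequence, the unit vectors $d_k:=(x_k-w)/\|x_k-w\|$ tend to $\pm d/\|d\|$, and
$$\frac{\xi^Td_k}{\|x_k-w\|}+d_k^TH_0d_k\longrightarrow0 .$$
This means that $x_k\to x(d)$. Hence $x(d)\in X$.

As $X$ is bounded, there is a constant $C$ with
$$|\xi^Td|\,\|d\|\le C\,|d^TH_0d|$$
for these $d$, and by continuity for all $d$. If $H_0$ were indefinite, its isotropic vectors would span $\mathbb R^n$ and force $\xi=0$. If $H_0$ had a null vector $e\neq0$, then $\xi^Te=0$, and the inequality would fail for $d=e+\epsilon\xi$ with small $\epsilon>0$.

So $H_0$ is definite, and $\{h=0\}$ bounds an ellipsoid $E$. Every point of $\partial E$ other than $w$ is some $x(d)$, whence $\partial E\subseteq X$. Finally, $H_0$ has the sign of $-\kappa$, and Step 2 gives the remaining assertions. □

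### 3.4 Proof of Theorem 1.1

Lemmas 3.1 and 3.3 give an outer sheet $S$ and an ellipsoid $E$ with $S\subseteq\partial E\subseteq X\subseteq E$.

Suppose that $X$ has empty interior. Then $X=S$ near each point of $S$, so reversing $\nu$ turns $S$ into an inner sheet. An open piece of its boundary determines an ellipsoid. Lemma 3.3 therefore shows that $X$ misses the interior of the same $E$, and $X=\partial E$.

Finally, let $U$ be a hole with no corners, and apply Section 3.1 to $Y=\overline U$. Each point $w(\xi)$ lies on the boundary of a ball contained in $U$. It therefore determines $\xi$ up to a positive factor, and $d(\xi)=n-1$. So $\partial U$ contains a hypersurface that curves strictly towards $U$, and hence an inner sheet of $X$.

By Lemma 3.3, this sheet lies on the boundary of an ellipsoid whose interior is a hole. That interior meets $U$, so it equals $U$. □

## 4 PERFORATED ELLIPSOIDS

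Let $X$ be obtained from $E_0$ by removing the interiors of $E_1,\dots,E_k$. Write $E_i=\{m_i+T_iz:\|z\|\le1\}$. In the respective coordinates $z$, put $h_0:=1-\|z\|^2$, and $h_i:=\|z\|^2-1$ for $i\ge1$. Then
$$X=\{h_0\ge0,\dots,h_k\ge0\}.$$
The sets $\{h_i<0\}$ are pairwise disjoint, and every $\partial E_i$ lies in $X$. Let $H_i$ be the matrix of the quadratic part of $h_i$. When $A$ is invertible, put $x_0:=A^{-1}b$.

### 4.1 Optimality Criterion

On these sets the classical test works, and it works for all data.

**PROPOSITION 4.1.** *A point $x\in X$ solves (1) if and only if, for some $i$ and some $\lambda\ge0$,*
$$\nabla q(x)=\lambda\nabla h_i(x),\qquad\lambda h_i(x)=0,\qquad A-\lambda H_i\succeq0 .$$

**PROOF.** Under these conditions $x$ minimizes the convex function $q-\lambda h_i$, which is at most $q$ on $X$ and equals $q$ at $x$. For the converse we distinguish two cases.

Case 1: $A\succ0$, and $x_0$ lies in the $i$-th hole. The minimum of $q$ on $\{h_i\ge0\}$ is attained only on $\partial E_i\subseteq X$. Apply (2) on $\partial E_i$. Minimality on $\{h_i\ge0\}$ gives $\lambda\ge0$.

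Case 2: all other data. The minimum over $E_0$ is attained in $X$, and the criterion for the ball applies with $i=0$. □

If $\nabla q(x)=0$, the test reads $A\succeq0$. Otherwise the disjointness of the sets $\{h_i<0\}$ leaves at most one pair $(i,\lambda)$. So this is a criterion in the sense of Section 1.

### 4.2 Eigenvalue Problem

In the coordinates of $E_i$, write $q=z^TC_iz-2b_i^Tz+\text{const}$. Let $M_i$ be the matrix (3) formed from $C_i$ and $b_i$.

We recall its properties from [1, 7]. Let $\delta_1<\dots<\delta_n$ be the eigenvalues of $C_i$, and let $d_j$ be the components of $b_i$ in an orthonormal eigenbasis. For generic data, the eigenvalues of $M_i$ are the roots of the secular equation
$$\sum_j\frac{d_j^2}{(\delta_j-\lambda)^2}=1 .$$
Exactly one real root $\lambda_i$ lies below $\delta_1$, and it is simple. It is strictly leftmost, because $\operatorname{Re}\lambda\le\lambda_i$ and $\lambda\ne\lambda_i$ imply $|\delta_j-\lambda|>\delta_j-\lambda_i$ for all $j$. Its eigenvector $(\gamma,\eta)$ gives the minimizer on $\partial E_i$ as $z=\eta/(b_i^T\gamma)$. For generic data, $\lambda_0$ is positive if $A\succ0$ and $x_0\in E_0$, and negative otherwise.

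**PROPOSITION 4.2.** *A perforated ellipsoid with $k$ holes, in dimension $n\ge2$, has a faithful eigenvalue formulation of order at most $2n(k+1)+1$.*

**PROOF.** For $X=\partial E_0$ use $M_0$. Otherwise the boundaries $\partial E_i$ are distinct. Define
$$\rho:=\frac{(\det C_0)^2}{(1+\|C_0\|_F^2)^n},\qquad\sigma_i:=\frac{h_i(x_0)}{1+h_i(x_0)^2},$$
$$M:=[\,0\,]\oplus M_0\oplus\bigoplus_{i=1}^k\rho\left(\sigma_iI+\frac{\sigma_i^2}{1+\|M_i\|_F^2}\,M_i\right). \tag{12}$$

Every eigenvalue $\delta$ of $C_0$ satisfies $\rho\le\delta^2/(1+\delta^2)\le|\delta|/2$. For $i\ge1$, the eigenvalues of the $i$-th block have modulus less than $\rho$, and their real parts have the sign of $h_i(x_0)$. This block has the same leftmost eigenvector as $M_i$. For generic data there are four possibilities.

1. $A$ is not positive definite. Then $\lambda_0<-2\rho$, so $M_0$ supplies the leftmost eigenvalue. The minimizer lies on $\partial E_0$.
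2. $A\succ0$ and $x_0\notin E_0$. Then $\lambda_0<0$ and all $\sigma_i>0$, with the same conclusion.
3. $A\succ0$ and $x_0$ lies in the $i$-th hole. Only the $i$-th block has eigenvalues with negative real part. The minimizer lies on $\partial E_i$.
4. $A\succ0$ and $x_0\in X$. The leftmost eigenvalue is the entry $0$, and the minimizer is $x_0$.

Let $L$ send the basis vector of the scalar block to $(1,x_0)$. On the block belonging to $E_i$, let it send $(\gamma,\eta)$ to $(b_i^T\gamma,\ m_ib_i^T\gamma+T_i\eta)$. Then $(M,L)$ is an eigenvalue formulation.

It remains to check faithfulness. If the minimizer lies on $\partial E_i$, the identity $\lambda_i=z^T(C_iz-b_i)$ expresses the leftmost eigenvalue as a rational function $F_i(A,b,x)$. For generic data such a minimizer has $\nabla q\ne0$. It also lies on only one boundary: two boundaries meet in dimension at most $n-2$, whereas stationarity on $\partial E_i$ at a given point imposes $n-1$ conditions on $b$.

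So exactly one of
$$\omega:=\prod_jh_j(x)^2,\qquad\omega_i:=\|\nabla q(x)\|^2\prod_{j\ne i}h_j(x)^2\quad(0\le i\le k)$$
is nonzero at the minimizer. We may take $F:=\sum_i\omega_iF_i\big/\big(\omega+\sum_i\omega_i\big)$. □

### 4.3 Proof of Theorem 1.2

Proposition 4.2 gives $3\Rightarrow1$, and Lemma 2.1 gives $1\Rightarrow2$. Assume statement 2. By Theorem 1.1, it suffices to show that $X$ has empty interior or that its finitely many holes have no corners.

(a) A compact algebraic set has empty interior in its affine hull when that hull has positive dimension. Hence $X=\partial E$, which has the stated form in suitable coordinates.

(b) Write each equation as two inequalities. A point of a hole violates some constraint $g\ge0$, and its component in $\{g<0\}$ lies in the hole. A quadratic whose negative set has a bounded component has a local minimum, so it is convex. Its negative set is then connected and bounded, and is the interior of an ellipsoid. Each hole is thus a finite union of such interiors, and has no corners.

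(c) There are no holes.

(d) Suppose that $X$ has interior points in its hull. Near each feasible point, the equations define an analytic manifold, whose dimension does not depend on the point. In this manifold $X$ is locally either everything or the epigraph of a maximum of finitely many analytic functions. The manifold therefore has the dimension of the hull, and by analyticity coincides with it locally. Near a boundary point, the complement of such an epigraph is connected and contains a ball touching that point. So the holes have no corners. □

## 5 SPURIOUS EIGENVALUES

We now drop faithfulness. We first construct a formulation for a single ordering of the field of rational functions of the data, and then combine finitely many of these.

### 5.1 One Ordering

Let $\mathbb K\supseteq\mathbb R$ be an ordered field, with real closure $R$ and algebraic closure $R(\mathrm i)$. Call $\mu\in R$ *leftmost over $\mathbb K$* if all its other conjugates have real part greater than $\mu$. In that case call $\mathbb K(\mu)$ a *leftmost extension*.

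**LEMMA 5.1.** *Every finite subset of $R$ lies in a leftmost extension of $\mathbb K$.*

**PROOF.** We first show that a tower of leftmost extensions is leftmost. Let $\mu$ be leftmost over $\mathbb K$, and let $\mu'$ be leftmost over $\mathbb K(\mu)$. A $\mathbb K$-embedding of $\mathbb K(\mu,\mu')$ other than the inclusion either increases the real part of $\mu$, or fixes $\mu$ and increases the real part of $\mu'$.

Since $R$ is algebraic over $\mathbb K$, every positive element of $R$ exceeds a positive element of $\mathbb K$. For sufficiently small positive $\epsilon\in\mathbb K$, all these embeddings therefore increase the real part of $\mu+\epsilon\mu'$. This element is leftmost and generates $\mathbb K(\mu,\mu')$.

It now suffices to treat one element $\theta$. We use induction on its degree $D$, for all ground fields at once. The case $D=1$ is trivial. For $D\ge2$, translate $\theta$ so that its minimal polynomial is
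$$T^D+a_2T^{D-2}+\dots+a_D .$$
Put $\varrho:=\max_j|a_j|^{1/j}>0$. All conjugates of $-\varrho$ have modulus $\varrho$, so $-\varrho$ is leftmost. Replace $\mathbb K$ by $\mathbb K(\varrho)$ and $\theta$ by $\theta/\varrho$. Then $\theta$ is a root of a separable polynomial of the above form with $\max_j|a_j|=1$.

Its roots $\theta_1,\dots,\theta_D$ have modulus at most two. So each differs by an infinitesimal from a unique ordinary complex number, its standard part. The standard parts are not all equal, since their sum is zero and some $|a_j|$ equals one.

Let $c\in\mathbb R$ be the standard part of $\theta$, and let $J$ index the roots with this standard part. Then $|J|<D$, and $J$ is invariant under complex conjugation. Choose $g\in\mathbb R[T]$ equal to $-1$ at $c$ and to $0$ at the other standard parts. Put
$$\mu:=\sum_{j\in J}g(\theta_j)\in R .$$

A $\mathbb K$-automorphism of $R(\mathrm i)$ carries $J$ to a set $J'$ of the same size, and carries $\mu$ to an element with standard part $-|J\cap J'|$. It fixes $\mu$ if $J'=J$, and increases its real part otherwise. Hence $\mu$ is leftmost, and $\prod_{j\in J}(T-\theta_j)$ has coefficients in $\mathbb K(\mu)$. The degree of $\theta$ over $\mathbb K(\mu)$ is less than $D$, which completes the induction. □

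### 5.2 Proof of Theorem 1.3

Let $\varphi$ be the given map, and put $\mathbb K:=\mathbb R(a_1,\dots,a_d)$. Fix an ordering of $\mathbb K$, with real closure $R$. The point $a\in R^d$ satisfies no nontrivial real polynomial equation. So the formula defining $\varphi$ gives a value $\varphi(a)\in R^n$.

By Lemma 5.1, the coordinates of this value lie in $\mathbb K(\mu)$ for some leftmost $\mu$. Let $M$ be the companion matrix of the minimal polynomial of $\mu$, with eigenvector $v=(1,\mu,\mu^2,\dots)$. Choose $L$ over $\mathbb K$ with $Lv=(1,\varphi(a))$.

The statement that $(M,L)$ is defined and delivers $\varphi$ at a given point is a semialgebraic condition, and it holds at $a\in R^d$. By quantifier elimination, there are finitely many polynomials, positive in the chosen ordering, such that $(M,L)$ works at every real point where they are all positive.

The orderings form a closed subset of $\{\pm1\}^{\mathbb K\setminus\{0\}}$, which is compact. So finitely many of these systems of inequalities cover all orderings. Let $s_1,\dots,s_l$ be the polynomials that occur, where we may assume $l\ge1$.

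If their signs at a real point form a vector $e\in\{\pm1\}^l$, then some ordering gives them the same signs. For instance, one can order polynomials by their lexicographically first nonzero Taylor coefficient at that point. For each such $e$ we thus have a pair $(M_e,L_e)$ that works wherever the signs are $e$. Define
$$\omega:=\prod_j\frac{s_j^2}{1+s_j^2},\qquad M:=\bigoplus_e\left(-\Big(\sum_je_js_j\Big)I+\frac{\omega}{1+\|M_e\|_F^2}\,M_e\right),$$
and form $L$ by placing the matrices $L_e$ side by side.

At generic data put $m:=\min_j|s_j|$. The scalar shift of the block with the correct signs is smaller than every other shift by at least $2m$. The second term in each block has spectral radius at most $\omega/2\le m/4$. So the leftmost eigenvalue of $M$ is that of the correct block, and $L$ delivers $\varphi$. □

## 6 EXAMPLES AND LIMITS

*Equality constraints.* A product of two or more spheres of positive dimension has codimension at least two in its affine hull. So does a Stiefel manifold with at least two columns. For general quadratic objectives, neither has a criterion or a faithful formulation. By Theorem 1.3, both have formulations that are not faithful.

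*Inequality constraints.* A square, a triangle, a half-disc and every other compact semialgebraic convex body of dimension at least two that is not an ellipsoid behave in the same way. A spherical shell has both properties, with (12) as its matrix. The negative statements need no assumption from complexity theory, and they hold already in the plane.

*Holes with corners.* Remove from a ball an open convex polytope $U$ whose closure lies in the interior of the ball. For generic data, a point $w\in\partial U$ is optimal exactly when $A\succ0$, $x_0\in U$, and $q(w)$ does not exceed the minimum of $q$ on any facet hyperplane. These are rational inequalities in the data. At all other points the test for the ball applies. This set therefore has a criterion, although it is not a perforated ellipsoid. We have not classified the holes with corners that can occur.

*Scope.* The negative results concern the full family of quadratic objectives on a compact set. They do not exclude tests for special families of objectives. Nor do they exclude certificates that require a search over auxiliary variables, such as non-unique multipliers or Gram matrices. All statements refer to exact arithmetic.
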